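\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Csh}{C_{\rm sh}}

\begin{document}

\title{Finite-Time Capacity: The Exceed-Shannon Gap of Stationary Gaussian Sources in White Noise, Within a Factor of Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a stationary Gaussian source is observed in white Gaussian noise for $T$ seconds, the mutual information $I(T)$ is larger than $T$ times the Shannon rate $\Csh$ of that source. Zhu, Zhang, Wan and Dai called this the Exceed-Shannon phenomenon, and proved it for an exponential autocorrelation at low power or in short windows. In this paper, we determine the size of the gap for every mean-square continuous stationary Gaussian source in white noise. We prove that $\Psi(T)/6\le I(T)-T\Csh\le 6\Psi(T)$ for every power and every $T>0$, where $\Psi(T)$ is the value of an explicit convex smoothing problem for the logarithm of the received spectrum. The spectrum may be unbounded, discontinuous or singular. The proof rests on a two-sided, non-asymptotic form of the strong Szeg\H{o} theorem that holds for all finite measures with integrable log-density. As consequences, the low-pass rearrangement of a spectral density has the smallest gap up to a factor of $36$, though not exactly, and a compactly supported Ahlfors regular spectrum of dimension $d\in(0,1)$ has $\Csh=0$ but $I(T)$ of order $T^d(\log T)^{2-d}$.
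\end{abstract}

\begin{IEEEkeywords}
Finite-time capacity, Exceed-Shannon, strong Szeg\H{o} theorem, Toeplitz determinant, Itakura--Saito divergence.
\end{IEEEkeywords}

\section{Introduction}

Shannon's formula \cite{Shannon} gives the information rate $\Csh$ of a stationary Gaussian source in additive white Gaussian noise (AWGN). It describes the limit of long observation; see \cite{Liu} for a proof and its history. A receiver that listens only during $[0,T]$ obtains a mutual information $I(T)$ which is in general different from $T\Csh$. Zhu, Zhang, Wan and Dai \cite{Zhu1,Zhu2} studied the gap $\Delta I(T)=I(T)-T\Csh$. For the autocorrelation $Pe^{-\alpha|\tau|}$, they showed that it is positive when $P$ is small or when $T$ is small. They asked for a treatment that is independent of $P$, of $T$ and of the autocorrelation.

In white noise, the sign of the gap follows from a classical convexity inequality \cite{Berezin}. Its size is known in several special regimes. For a regular spectrum, the theorems of Szeg\H{o} and Kac \cite{Simon,Kac} identify $\lim_{T\to\infty}\Delta I(T)$ with an $H^{1/2}$ energy of the log-spectrum. This energy is already infinite for an ideal low-pass source. For a bounded spectrum, trace inequalities of the type in \cite{Laptev} compare the gap with a quadratic form, with constants that depend on the peak signal-to-noise ratio (SNR). For flat spectra, the Mercer eigenvalues are described in \cite{Landau,Karnik}, and sharp uniform estimates were recently given by Kulikov and Dam Larsen \cite{Kulikov}. In discrete time, there are uniform results for Fisher--Hartwig singularities \cite{Fahs} and for log-spectra with slow Fourier decay \cite{Bradinoff}. Two other works are close in spirit. Borichev, Kononova and Sodin \cite{Borichev} give two-sided bounds for prediction errors when the logarithmic integral diverges, under regularity assumptions. Bessonov and Denisov \cite{Bessonov} give two-sided bounds for a logarithmic integral in terms of the coefficients of a canonical system. To our knowledge, no earlier result expresses the gap through the spectrum with constants that are independent of the source, the SNR and the window.

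In this paper, we prove such a result.\footnote{As in \cite{Zhu1}, the source is fixed, so that ``capacity'' means mutual information. No coding theorem is claimed.} Our contributions are as follows:
\begin{itemize}
\item For every mean-square continuous stationary Gaussian source in AWGN and every $T>0$, we show that $\Psi(T)/6\le\Delta I(T)\le6\Psi(T)$. The quantity $\Psi(T)$ is the least cost of approximating the logarithm of the received spectrum by a Lipschitz function. It involves no eigenvalues or determinants. The lower bound turns the Exceed-Shannon inequality into a quantitative statement, and the upper bound shows that for no source can it be improved by more than a constant factor.
\item We prove the corresponding bound for Toeplitz determinants of every order and every finite measure with integrable log-density. The lower bound comes from an entropy inequality for all-pole models. The upper bound comes from a Coulomb gas estimate that allows an arbitrary singular part.
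\item We give two applications. Rearranging a spectral density into low-pass form multiplies the gap by at most $36$, and can strictly increase it. A compactly supported Ahlfors regular spectrum of dimension $d\in(0,1)$ carries information of exact order $T^d(\log T)^{2-d}$ as $T\to\infty$.
\end{itemize}

{\it Organization}: Section II describes the model and states the main theorem. Section III develops the discrete-time bounds from which it follows. Section IV contains the applications, and Section V concludes. The proofs are in the appendices.

{\it Notations}: Logarithms are natural; $x_+=\max(x,0)$; $\psi(x)=e^x-1-x$; $|B|$ is the Lebesgue measure of $B\subset\R$; $\T$ is the unit circle and $m$ is its uniform probability measure. For a function $g$ on $\T$, $\hat g_l=\int g(z)z^{-l}\dd m$, and $g'$ is the derivative with respect to the angle. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

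\section{A Variational Formula for the Exceed-Shannon Gap}

In this section, we fix the model in Subsection~\ref{ss:model} and state the two-sided bound in Subsection~\ref{ss:main}.

\subsection{The Expression for the Gap}\label{ss:model}

Let $X(t)$ be a real, zero-mean, stationary Gaussian process with continuous autocorrelation $R_X$. It is observed on $[0,T]$ in independent AWGN of power spectral density (PSD) $n_0/2$. By Bochner's theorem, there is a finite even measure $\mu$ such that
\begin{equation}
\frac{R_X(\tau)}{n_0/2}=\int_\R e^{2\pi\ii f\tau}\dd\mu(f),\qquad \mathrm{d}\mu=s(f)\dd f+\mathrm{d}\mu_{\rm s}.
\end{equation}
Here $s(f)$ is the SNR at frequency $f$. The singular part $\mu_{\rm s}$ includes any spectral lines. Put $v=\log(1+s)$. If $\lambda_k$ are the Mercer eigenvalues of $R_X$ on $[0,T]$, then \cite[Theorem 1]{Zhu1}
\begin{equation}
I(T)=\frac12\sum_k\log\Big(1+\frac{\lambda_k}{n_0/2}\Big).
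\end{equation}
The Shannon rate and the gap are
\begin{equation}
\Csh=\frac12\int_\R v\dd f,\qquad \Delta I(T)=I(T)-T\Csh .
\end{equation}

\subsection{The Two-Sided Bound}\label{ss:main}

Let $\cG$ be the set of nonnegative, compactly supported Lipschitz functions on $\R$. We regard $g\in\cG$ as a model for $v$ and assign three costs to it:
\begin{align}
\cE(g)&=\frac1{8\pi^2}\iint_{\R^2}\frac{(g(f_1)-g(f_2))^2}{(f_1-f_2)^2}\dd f_1\dd f_2,\\
\cV_T(g)&=\int_\R\Big(\frac{|g'(f)|}{2\pi}-T\Big)_+\dd f,\\
\cJ(g)&=\int_\R\psi(v-g)\dd f+\int_\R e^{-g}\dd\mu_{\rm s}.
\end{align}
The first is the Szeg\H{o}--Kac energy. The second is the part of the variation of $g$ that is too steep for the window to resolve. The third is the Itakura--Saito divergence of the received spectrum from the model $e^g$. All three are nonnegative and convex in $g$. Define
\begin{equation}
\Psi(T)=\inf_{g\in\cG}\big\{\cE(g)+\cV_T(g)+T\cJ(g)\big\},\qquad
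\Psi_0(T)=\inf_{g\in\cG}\big\{\cE(g)+T\cJ(g)\big\}.
\end{equation}

\begin{theorem}[Size of the Exceed-Shannon gap]\label{th:main}
For every source as in Subsection~\ref{ss:model} and every $T>0$,
\begin{equation}\label{eq:main}
\tfrac16\,\Psi(T)\le\Delta I(T)\le6\,\Psi(T).
\end{equation}
Moreover, $\Delta I(T)\ge\frac12\Psi_0(T)$, and this constant $\frac12$ is the best possible.
\end{theorem}
\begin{IEEEproof}
See Appendix A, which uses the results of Section III.
\end{IEEEproof}

\begin{remark}
The term $\cV_T$ cannot be omitted from the upper bound. For a single spectral line $\mu=a\delta_0$, we have $\Delta I(T)=\frac12\log(1+aT)$, whereas $\Psi_0(T)=0$. Indeed, point evaluation is unbounded on $H^{1/2}(\R)$, so there are $g\in\cG$ with $g(0)$ arbitrarily large and $\cE(g)$ arbitrarily small. Compressing such a $g$ towards the origin preserves both quantities and makes $\int\psi(-g)\dd f$ arbitrarily small.
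\end{remark}

\section{A Non-Asymptotic Strong Szeg\H{o} Theorem}

In this section, we treat the sampled problem. Subsection~\ref{ss:facts} lists the classical tools. Subsections~\ref{ss:lower} and~\ref{ss:upper} give the lower and upper bounds.

\subsection{Toeplitz Determinants}\label{ss:facts}

For a finite positive measure $\nu$ on $\T$, let $D_n(\nu)=\det\big[\int z^{j-k}\dd\nu\big]_{j,k=1}^n$, and let $D_0=1$. We call $\nu=e^vm+\nu_{\rm s}$, with $\nu_{\rm s}$ singular, a \emph{Szeg\H{o} measure} if $v\in L^1(m)$. In this section $v$ may have either sign. The discrete gap is
\begin{equation}
\Delta_n(\nu)=\log D_n(\nu)-n\int v\dd m .
\end{equation}
For a real Lipschitz function $g$ on $\T$, the three costs are
\begin{align}
E(g)&=\sum_{l\ge1}l|\hat g_l|^2=\frac12\iint\frac{(g(x)-g(y))^2}{|x-y|^2}\dd m(x)\dd m(y),\label{eq:E}\\
V_n(g)&=\int(|g'|-n)_+\dd m,\\
J(g)&=\int\psi(v-g)\dd m+\int e^{-g}\dd\nu_{\rm s}=\int e^{-g}\dd\nu-1+\int(g-v)\dd m.\label{eq:J}
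\end{align}
We use four classical facts; see \cite[Chapters 1, 2 and 6]{Simon}.
\begin{itemize}
\item[(F1)] \emph{Heine's formula and Hadamard's inequality:}
\[
D_n(\nu)=\frac1{n!}\int_{\T^n}\prod_{i<j}|z_i-z_j|^2\dd\nu^{\otimes n}\le\nu(\T)^n .
\]
\item[(F2)] For a Szeg\H{o} measure, $D_{n+1}/D_n$ is the minimum of $\int|q|^2\dd\nu$ over monic polynomials $q$ of degree $n$. It decreases to $\exp\int v\dd m$. In particular, $\Delta_n(\nu)$ is nondecreasing in $n$.
\item[(F3)] \emph{Strong Szeg\H{o} theorem:} $\Delta_n(e^gm)\to E(g)$ for real Lipschitz $g$. With (F2), this gives
\begin{equation}\label{eq:szego}
\log D_n(e^gm)\le n\hat g_0+E(g)\qquad(n\ge0).
\end{equation}
\item[(F4)] \emph{Bernstein--Szeg\H{o} approximation:} for a Szeg\H{o} measure $\nu$ and $n\ge1$, there is a polynomial $p$ of degree at most $n$, with no zeros in the closed unit disc, such that $\int z^l|p|^{-2}\dd m=\int z^l\dd\nu$ for $|l|\le n$.
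\end{itemize}

\subsection{The Lower Bound}\label{ss:lower}

The density $|p|^{-2}$ in (F4) is the all-pole model of order $n$. Its logarithm is the test function that proves the lower bound.

\begin{lemma}[Cost of the all-pole model]\label{lem:allpole}
Let $\nu$ be a Szeg\H{o} measure, let $n\ge1$, and let $G=-\log|p|^2$ with $p$ as in (F4). Then
\begin{equation}\label{eq:allpole}
\Delta_n(\nu)=E(G)+nJ(G)\qquad\text{and}\qquad V_n(G)\le2E(G).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The identity in \eqref{eq:allpole} is a rewriting of classical formulas. The inequality holds however close the poles are to the circle. We derive it from an entropy bound, together with the subharmonic-function proof of Zygmund's $L\log L$ theorem \cite[Chapter VII]{Zygmund}.

\subsection{The Upper Bound}\label{ss:upper}

We must now show that no Lipschitz function is much cheaper than the all-pole model. The difficulty is that $J(g)$ controls only the mass of the large part of $e^{-g}\nu$. This part may be singular, so it cannot be raised to a power in H\"older's inequality. We treat it by expanding Heine's integral and using the repulsion between the points $z_j$.

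For $x\in\T$ and $t>0$, let $\Pi_tg(x)=\sum_l\hat g_le^{-|l|t}x^l$ be the harmonic extension of $g$ at $e^{-t}x$. Put $\eta=1/n$ and $\delta=2\sinh\eta$. For distinct points $x_1,\dots,x_k\in\T$, define the short-range repulsion
\begin{equation}
\Lambda=\frac12\sum_{i\ne j}\log\Big(1+\frac{\delta^2}{|x_i-x_j|^2}\Big),
\end{equation}
where the sum is over ordered pairs.

\begin{lemma}[Point values are controlled by repulsion]\label{lem:points}
For every $n\ge1$, every real Lipschitz $g$ and all distinct $x_1,\dots,x_k\in\T$,
\begin{equation}
\sum_{j=1}^k(g-\Pi_\eta g)(x_j)\le\Lambda+\tfrac72k+5E(g)+\pi V_{2n}(g).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The proof spreads each point over the distance to its nearest neighbor. This device goes back to Onsager \cite{Onsager} and is standard for Coulomb gases \cite{Leble}.

\begin{lemma}[Adding an arbitrary measure]\label{lem:add}
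For every $n\ge1$, every real Lipschitz $g$ and every finite positive measure $\sigma$ on $\T$,
\begin{equation}
\log D_n\big(e^g(m+\sigma)\big)\le n\hat g_0+6E(g)+\pi V_{2n}(g)+46\,n\,\sigma(\T).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

These lemmas give the discrete-time form of the main result.

\begin{theorem}[Two-sided strong Szeg\H{o} bound]\label{th:disc}
Let $\nu$ be a Szeg\H{o} measure and let $n\ge1$. Let $\Psi_n(\nu)$ be the infimum of $E(g)+V_n(g)+nJ(g)$ over real Lipschitz functions $g$ on $\T$. Then
\begin{equation}
\tfrac13\Psi_n(\nu)\le\Delta_n(\nu)\le12\,\Psi_n(\nu).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\section{Applications of the Two-Sided Bound}

In this section, we first compare spectra that have the same Shannon rate. We then evaluate the gap for a family of sources whose Shannon rate is zero, and finally discuss the scope of the results.

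\subsection{Low-Pass Spectra Have Nearly the Smallest Gap}

Rearranging a PSD along the frequency axis changes neither the power nor $\Csh$, but it does change $I(T)$. Let $s^*$ be the symmetric decreasing rearrangement of $s$. Let $\Delta I^*(T)$ be the gap of the low-pass source with $\mathrm{d}\mu=s^*\dd f$.

\begin{theorem}[Rearrangement]\label{th:rearr}
For every source with $\mu_{\rm s}=0$ and every $T>0$,
\begin{equation}
\Delta I(T)\ge\tfrac1{36}\,\Delta I^*(T).
\end{equation}
The constant cannot be replaced by $1$: there is a bounded band-limited PSD with $\Delta I(1)<\Delta I^*(1)$.
\end{theorem}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\begin{remark}
For flat spectra, Abreu and Speckbacher \cite{Abreu} prove an exact extremal property of the interval for the largest eigenvalue. {\bf Theorem~\ref{th:rearr}} concerns all the eigenvalues and arbitrary densities, and in that setting an exact inequality is false.
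\end{remark}

\subsection{Sources with Zero Shannon Rate}

Call $\mu$ \emph{Ahlfors regular of dimension $d$} if $\mu\neq0$ and $\mu([f-r,f+r])\asymp r^d$, uniformly for $f$ in the support of $\mu$ and $0<r\le1$. The centered Cantor measure is an example, with $d=\log2/\log3$.

\begin{theorem}[Singular spectra]\label{th:cantor}
Let $\mu$ be compactly supported and Ahlfors regular of dimension $d\in(0,1)$. Then $\Csh=0$, and
\begin{equation}
I(T)\asymp T^d(\log T)^{2-d}\qquad(T\to\infty),
\end{equation}
with constants that depend on $\mu$.
\end{theorem}
\begin{IEEEproof}
See Appendix G.
\end{IEEEproof}

\begin{remark}
Such a spectrum occupies about $T^d$ frequency bins of width $1/T$, each with SNR about $T^{1-d}$. Treating the bins as independent channels would predict $T^d\log T$. The true information is larger by the factor $(\log T)^{1-d}$.
\end{remark}

\subsection{Further Discussions}

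{\bf Other readings of the discrete bound.} By (F1), $\Delta_n(e^vm)$ is the logarithm of the exponential moment of the centered linear statistic $\sum_jv(z_j)-n\int v\dd m$, where the $z_j$ are the eigenvalues of a Haar unitary matrix of order $n$. {\bf Theorem~\ref{th:disc}} determines it up to absolute constants whenever $v$ and $e^v$ are integrable. By (F2), we also have $\Delta_n=\sum_{k<n}\varepsilon_k$, where the nonincreasing sequence $\varepsilon_k$ is the logarithm of the ratio between the prediction error from $k$ past samples and that from the whole past. Hence, for any Szeg\H{o} measure and $0<\gamma<1$, $\varepsilon_n=O(n^{-\gamma})$ if and only if $\Psi_n(\nu)=O(n^{1-\gamma})$.

{\bf Colored noise.} In discrete time, the gap in colored noise is half the difference between $\Delta_n$ of the received spectrum and $\Delta_n$ of the noise spectrum, provided that the latter is a Szeg\H{o} measure. Bounds up to constant factors do not determine such a difference. Our results therefore do not settle the colored case.

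\section{Conclusions}

We have determined the Exceed-Shannon gap within a factor of six for every mean-square continuous stationary Gaussian source in white noise, at every power and in every window. Up to that factor, the gap is the cost of smoothing the logarithm of the received spectrum. The constants $6$ and $36$ are not claimed to be optimal. Their best values, and an analogous formula for colored noise, are not obtained here.

\section*{Appendix A\\Proof of Theorem~\ref{th:main}}

We use {\bf Lemma~\ref{lem:allpole}} and {\bf Theorem~\ref{th:disc}}, whose proofs do not depend on this appendix.

{\it Step 1: Sampling.} Let $L=n/T$ and $B_n=[-L/2,L/2)$. Identify $B_n$ with $\T$ through $z=e^{2\pi\ii f/L}$, so that $\mathrm{d}m=\mathrm{d}f/L$. Let $\nu_n$ be the restriction of $(\mathrm{d}f+\mathrm{d}\mu)/L$ to $B_n$. It is a Szeg\H{o} measure with density $e^v$. With $t_j=jT/n$ and $R_n(\tau)=\int_{B_n}e^{2\pi\ii f\tau}\dd\mu$, its Toeplitz matrix is the identity plus $(T/n)[R_n(t_j-t_k)]$. Expanding in principal minors gives
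\[
D_n(\nu_n)=\sum_{k\ge0}\frac1{k!}\Big(\frac Tn\Big)^k\sum_{j_1,\dots,j_k=1}^n\det\big[R_n(t_{j_a}-t_{j_b})\big]_{a,b=1}^k .
\]
The matrices on the right are positive semidefinite. By Hadamard's inequality, the $k$-th term lies between $0$ and $(T\mu(\R))^k/k!$. Also, $R_n\to2R_X/n_0$ uniformly. By dominated convergence, the series tends to the Fredholm series of the kernel $2R_X/n_0$ on $[0,T]$, which equals $\prod_k(1+2\lambda_k/n_0)$. Since $n\int v\dd m=T\int_{B_n}v\dd f$, we obtain
\begin{equation}\label{eq:limit}
\Delta_n(\nu_n)\longrightarrow2\Delta I(T).
\end{equation}

Let $g$ be an $L$-periodic Lipschitz function of $f$, viewed also as a function on $\T$. A change of variables shows that $V_n(g)$ and $nJ(g)$ are the expressions $\cV_T(g)$ and $T\cJ(g)$ with the integrals restricted to $B_n$. From \eqref{eq:E} and $\sum_{j\in\mathbb Z}(u+jL)^{-2}=\pi^2/(L\sin(\pi u/L))^2$, we also get
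\begin{equation}\label{eq:Eper}
E(g)=\frac1{8\pi^2}\int_{B_n}\int_\R\frac{(g(f_1)-g(f_2))^2}{(f_1-f_2)^2}\dd f_2\dd f_1 .
\end{equation}

{\it Step 2: Upper bound.} Fix $g\in\cG$. For large $n$, its support lies in the interior of $B_n$. Let $g_n(f)=\sum_jg(f+jL)$. The translates are nonnegative and have disjoint supports, so
\[
(g_n(f_1)-g_n(f_2))^2\le\sum_j(g(f_1+jL)-g(f_2+jL))^2 .
\]
Thus $E(g_n)\le\cE(g)$ by \eqref{eq:Eper}. {\bf Theorem~\ref{th:disc}} gives $\Delta_n(\nu_n)\le12(\cE(g)+\cV_T(g)+T\cJ(g))$. By \eqref{eq:limit}, $\Delta I(T)\le6\Psi(T)$.

{\it Step 3: Lower bounds.} Let $G_n$ be the function of {\bf Lemma~\ref{lem:allpole}} for $\nu_n$, viewed as an $L$-periodic function of $f$. Let $M=\sup_n\Delta_n(\nu_n)<\infty$. Then $nJ(G_n)\le M$ and $V_n(G_n)\le2M$. Since $|x|\le1+\psi(x)$ and $1/T\le L$, every interval $A$ of length $1/T$ satisfies
\[
T\int_A|G_n|\dd f\le1+M+T\int_\R v\dd f,\qquad\int_A\Big|\frac{\mathrm{d}G_n}{\mathrm{d}f}\Big|\dd f\le2\pi(2M+1).
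\]
Hence the $G_n$ are uniformly bounded. Each $e^{-G_n}$ is a linear combination of exponentials $e^{2\pi\ii f\tau}$ with $|\tau|\le T$. By Bernstein's inequality, its first two derivatives are uniformly bounded, and therefore so are those of $G_n$. A subsequence of $G_n$ thus converges locally in $C^1$ to a bounded Lipschitz function $G$. Fatou's lemma, with \eqref{eq:allpole}, \eqref{eq:limit} and \eqref{eq:Eper}, gives
\begin{equation}\label{eq:fatou}
\cE(G)+T\cJ(G)\le2\Delta I(T),\qquad\cV_T(G)\le4\Delta I(T).
\end{equation}

It remains to replace $G$ by members of $\cG$. The functions $v$ and $\psi(v-G)$ are integrable, so $\{|G|>\epsilon\}$ has finite measure for every $\epsilon>0$. As $G$ is Lipschitz, it tends to $0$ at infinity. Therefore $g_\epsilon=(G-\epsilon)_+$ belongs to $\cG$. This truncation increases neither $\cE$ nor $\cV_T$. Since $g_\epsilon$ lies between $0$ and $G$, convexity gives $\psi(v-g_\epsilon)\le\psi(v)+\psi(v-G)$. The right side is integrable because $\psi(v)\le s$. Also $e^{-g_\epsilon}\le1$. By dominated convergence, $\cJ(g_\epsilon)\to\cJ(G_+)$ as $\epsilon\to0$, and $\cJ(G_+)\le\cJ(G)$ because $v\ge0$. Now \eqref{eq:fatou} yields $\Psi_0(T)\le2\Delta I(T)$ and $\Psi(T)\le6\Delta I(T)$.

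{\it Step 4: Sharpness of $\frac12$.} Take $\mu_{\rm s}=0$ and a nonzero even $v\in\cG$. By \eqref{eq:szego}, \eqref{eq:limit} and the periodization in Step 2, $\Delta I(T)\le\frac12\cE(v)$ for all $T$. Choose $g_T\in\cG$ with $\cE(g_T)+T\cJ(g_T)\le\Psi_0(T)+1/T$. Since $\Psi_0(T)\le\cE(v)$, we have $\cJ(g_T)\to0$ as $T\to\infty$. Hence $g_T\to v$ almost everywhere along some sequence. Along that sequence, Fatou's lemma gives $\liminf\Psi_0(T)\ge\cE(v)>0$, so $\Delta I(T)/\Psi_0(T)\to\frac12$. This completes the proof of {\bf Theorem~\ref{th:main}}.

\section*{Appendix B\\Proof of Lemma~\ref{lem:allpole}}

{\it Step 1: The identity.} For $N\ge n$, the polynomial $z^N\overline{p(1/\bar z)}/\overline{p(0)}$ is monic of degree $N$. Its squared norm in $L^2(e^Gm)$ is $|p(0)|^{-2}=\exp\hat G_0$. By (F2), $\Delta_N(e^Gm)$ is therefore constant for $N\ge n$. By (F3), the constant is $E(G)$. With (F4), this gives
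\begin{equation}\label{eq:exact}
\log D_n(\nu)=\log D_n(e^Gm)=n\hat G_0+E(G).
\end{equation}
Since $|p|^2$ is a trigonometric polynomial of degree at most $n$, (F4) also gives $\int e^{-G}\dd\nu=1$. Hence $J(G)=\int(G-v)\dd m$ by \eqref{eq:J}, and the identity follows.

{\it Step 2: An entropy bound.} Write $p(z)=p(0)\prod_{j=1}^n(1-a_jz)$, where $|a_j|<1$ and some $a_j$ may be zero. Let $b_l=\sum_ja_j^l$ and
\[
F(z)=\sum_{j=1}^n\frac{1+a_jz}{1-a_jz}=n+2\sum_{l\ge1}b_lz^l .
\]
Then $\operatorname{Re}F>0$ on the closed disc, and $\hat G_l=b_l/l$ for $l\ge1$. On $\T$, let $\rho=\operatorname{Re}F=\sum_j(1-|a_j|^2)/|1-a_jz|^2$. Comparing Fourier series gives
\begin{equation}\label{eq:rho}
\int\rho\dd m=n,\qquad G'=-\operatorname{Im}F,\qquad\int G\rho\dd m=n\hat G_0+2E(G).
\end{equation}
The Takenaka--Malmquist functions
\[
e_k(z)=\frac{\sqrt{1-|a_k|^2}}{1-a_kz}\prod_{j<k}\frac{z-\bar a_j}{1-a_jz},\qquad1\le k\le n,
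\]
form an orthonormal basis of $\{q/p:\deg q<n\}$ in $L^2(m)$, and $\sum_k|e_k|^2=\rho$. Consider the probability density on $\T^n$ that is proportional to $\prod_{i<j}|z_i-z_j|^2\prod_je^{G(z_j)}$. It equals $|\det[e_k(z_j)]|^2/n!$. Under this density, $\mathbb E\sum_jh(z_j)=\int h\rho\dd m$ for continuous $h$. Heine's formula and Jensen's inequality give
\[
\log\frac{D_n(e^{G+h}m)}{D_n(e^Gm)}=\log\mathbb E\,e^{\sum_jh(z_j)}\ge\int h\rho\dd m .
\]
Take $h=\log(\rho/n)-G$. Then $e^{G+h}m$ is a probability measure, so its determinant is at most $1$ by (F1). Inserting \eqref{eq:exact} and \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:entropy}
H:=\int\rho\log(\rho/n)\dd m\le E(G).
\end{equation}

{\it Step 3: The variation.} The function $\operatorname{Re}F\,\log(\operatorname{Re}F/n)-|F|$ has Laplacian
\[
\Big|\frac{\mathrm dF}{\mathrm dz}\Big|^2\Big(\frac1{\operatorname{Re}F}-\frac1{|F|}\Big)\ge0
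\]
in the disc, and it equals $-n$ at the origin. Its mean over $\T$ is therefore at least $-n$, which says that $\int(|F|-\rho)\dd m\le H$.

Next, $(x-2)_+\le x\log x-x+1$ for $x>0$, because the right side is nonnegative and $x\log x-2x+3\ge3-e>0$. Taking $x=\rho/n$ gives $\int(\rho-2n)_+\dd m\le H$.

Finally, $|F|\ge\frac35\rho+\frac45|G'|$ on $\T$ by the Cauchy--Schwarz inequality. Hence
\[
(|G'|-n)_+\le\tfrac54(|F|-\rho)+\tfrac12(\rho-2n)_+ .
\]
Integrating and using \eqref{eq:entropy} gives $V_n(G)\le\frac74H\le2E(G)$. This completes the proof of {\bf Lemma~\ref{lem:allpole}}.

\section*{Appendix C\\Proof of Lemma~\ref{lem:points}}

For $x,y\in\T$ and $t>0$, we have
\begin{equation}\label{eq:chord}
|y-e^{-t}x|^2=e^{-t}\big(4\sinh^2(t/2)+|y-x|^2\big).
\end{equation}
Put $h_{ij}(t)=\frac12\log\big(4\sinh^2(t/2)+|x_i-x_j|^2\big)$, which increases with $t$. By \eqref{eq:chord},
\begin{equation}\label{eq:logkernel}
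\sum_{l\ge1}\frac{e^{-lt}}l\operatorname{Re}\big[(x_i\bar x_j)^l\big]=-\log|x_j-e^{-t}x_i|=\frac t2-h_{ij}(t).
\end{equation}
Let $r_j=\min_{i\ne j}|x_i-x_j|$, with $r_1=\infty$ if $k=1$. Define $\eta_j\in(0,\eta]$ by $2\sinh\eta_j=\min(\delta,r_j)$. Let $A_j$ be the arc centered at $x_j$ with angular half-width $\eta_j$, so that $m(A_j)=\eta_j/\pi$. The arcs have disjoint interiors, since $\eta_i+\eta_j\le(r_i+r_j)/2\le|x_i-x_j|$ for $i\neq j$. Let $\bar g_j$ be the mean of $g$ over $A_j$. We pass from $g(x_j)$ to $\Pi_\eta g(x_j)$ in three steps.

{\it Step 1: From the point to the arc.} Integration by parts gives
\[
|g(x_j)-\bar g_j|\le\frac12\int_{-\eta_j}^{\eta_j}\Big(1-\frac{|\theta|}{\eta_j}\Big)|g'(x_je^{\ii\theta})|\dd\theta\le n\eta_j+\pi\int_{A_j}(|g'|-2n)_+\dd m .
\]
Since $n\eta_j\le1$, summing over $j$ gives
\begin{equation}\label{eq:s1}
\sum_j(g(x_j)-\bar g_j)\le k+\pi V_{2n}(g).
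\end{equation}

{\it Step 2: From the arc to the Poisson mean.} By \eqref{eq:chord}, the Poisson kernel of the point $e^{-\eta_j}x_j$ at $y\in\T$ is
\[
\frac{2\sinh\eta_j}{4\sinh^2(\eta_j/2)+|y-x_j|^2}\le\frac{2\sinh\eta_j}{\eta_j^2+|y-x_j|^2}\le\frac{4\sinh\eta_j}{|x-y|^2}\qquad\text{for all }x\in A_j .
\]
By Jensen's inequality,
\[
\big(\bar g_j-\Pi_{\eta_j}g(x_j)\big)^2\le\frac{4\pi\sinh\eta_j}{\eta_j}\int_{A_j}\int_\T\frac{(g(x)-g(y))^2}{|x-y|^2}\dd m(y)\dd m(x).
\]
As $\eta_j\le1$, the sum of these squares is at most $8\pi\sinh(1)E(g)\le30E(g)$ by \eqref{eq:E}. Thus
\begin{equation}\label{eq:s2}
\sum_j\big(\bar g_j-\Pi_{\eta_j}g(x_j)\big)\le\sqrt{30kE(g)}\le\tfrac52k+3E(g).
\end{equation}

{\it Step 3: From scale $\eta_j$ to scale $\eta$.} Put $c_l=\sum_j(e^{-l\eta_j}-e^{-l\eta})x_j^l$ and $Q=\sum_{l\ge1}|c_l|^2/l$. Expand the square and apply \eqref{eq:logkernel}. The terms linear in $t$ cancel, and the monotonicity of $h_{ij}$ gives
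\begin{align*}
Q&=\sum_{i,j}\big[h_{ij}(\eta_i+\eta)+h_{ij}(\eta+\eta_j)-h_{ij}(\eta_i+\eta_j)-h_{ij}(2\eta)\big]\\
&\le\sum_{i,j}\big[h_{ij}(2\eta)-h_{ij}(\eta_i+\eta_j)\big].
\end{align*}
The terms with $i\ne j$ add up to at most $\sum_{i\ne j}[h_{ij}(2\eta)-h_{ij}(0)]=\Lambda$. The $j$-th diagonal term is $(\log(\delta/r_j))_+\le\frac12\log(1+\delta^2/r_j^2)$, so the diagonal terms also add up to at most $\Lambda$. Hence $Q\le2\Lambda$, and
\begin{equation}\label{eq:s3}
\sum_j(\Pi_{\eta_j}g-\Pi_\eta g)(x_j)=2\operatorname{Re}\sum_{l\ge1}\hat g_lc_l\le2\sqrt{E(g)Q}\le\Lambda+2E(g).
\end{equation}
Adding \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} completes the proof of {\bf Lemma~\ref{lem:points}}.

\section*{Appendix D\\Proof of Lemma~\ref{lem:add}}

Expand Heine's integral according to the number $k$ of variables that are integrated against $\sigma$:
\begin{equation}\label{eq:expand}
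D_n\big(e^g(m+\sigma)\big)=\sum_{k=0}^n\frac1{k!}\int_{\T^k}Z_k\dd\sigma^{\otimes k},
\end{equation}
where
\[
Z_k(x_1,\dots,x_k)=\prod_{i\ne j}|x_i-x_j|\;e^{\sum_jg(x_j)}\;D_{n-k}\Big(e^{g(z)}\prod_j|z-x_j|^2\,m\Big).
\]
This vanishes unless the $x_j$ are distinct, so we assume that they are. Let $U(z)=\sum_j\log|z-e^{-\eta}x_j|^2$. Then $\hat U_0=0$, and $\hat U_l=-l^{-1}e^{-l\eta}\sum_j\bar x_j^l$ for $l\ge1$. By \eqref{eq:chord}, $\prod_j|z-x_j|^2\le e^{k\eta+U(z)}$ on $\T$. The determinant increases with the measure, so \eqref{eq:szego} gives
\[
\log Z_k\le\sum_{i\ne j}\log|x_i-x_j|+\sum_jg(x_j)+(n-k)(\hat g_0+k\eta)+E(g+U).
\]
From the Fourier coefficients of $U$ and \eqref{eq:logkernel},
\begin{align*}
E(g+U)&=E(g)+E(U)-\sum_j\big(\Pi_\eta g(x_j)-\hat g_0\big),\\
E(U)&=\sum_{i,j}\big(\eta-h_{ij}(2\eta)\big)=k^2\eta-k\log\delta-\sum_{i\ne j}\log|x_i-x_j|-\Lambda .
\end{align*}
The sums of $\log|x_i-x_j|$ cancel. Using $n\eta=1$ and $\delta\ge2/n$, we are left with
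\[
\log Z_k\le n\hat g_0+E(g)+k\log\frac{en}2+\sum_j(g-\Pi_\eta g)(x_j)-\Lambda .
\]
{\bf Lemma~\ref{lem:points}} removes the dependence on the points. Since $e^{9/2}/2<46$,
\[
Z_k\le(46n)^k\exp\big(n\hat g_0+6E(g)+\pi V_{2n}(g)\big).
\]
Inserting this in \eqref{eq:expand} and summing the exponential series completes the proof of {\bf Lemma~\ref{lem:add}}.

\section*{Appendix E\\Proof of Theorem~\ref{th:disc}}

By {\bf Lemma~\ref{lem:allpole}}, $\Psi_n(\nu)\le3E(G)+nJ(G)\le3\Delta_n(\nu)$. This is the lower bound.

For the upper bound, fix a real Lipschitz $g$. Write $e^{-g}\nu=wm+\kappa$, where $w=e^{v-g}$ and $\kappa=e^{-g}\nu_{\rm s}$. Then
\[
J(g)=\int(w-1-\log w)\dd m+\kappa(\T).
\]
Let $u=4$ on an $m$-null set that carries $\kappa$, and let $u=\min(w,4)$ elsewhere. Put $\sigma=\frac14\big((w-4)_+m+\kappa\big)$. Then $\nu=e^gu\,(m+\sigma)$. The Cauchy--Schwarz inequality in Heine's integral, with respect to $(m+\sigma)^{\otimes n}$, gives
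\[
D_n(\nu)^2\le D_n\big(e^{2g}(m+\sigma)\big)\,D_n\big(u^2(m+\sigma)\big).
\]
We bound the first factor by {\bf Lemma~\ref{lem:add}}, using $E(2g)=4E(g)$ and $V_{2n}(2g)=2V_n(g)$. By (F1) and $\log x\le x-1$, the logarithm of the second factor is at most $n\big(\int uw\dd m+4\kappa(\T)-1\big)$. Since $v=g+\log w$, it follows that
\[
\Delta_n(\nu)\le12E(g)+\pi V_n(g)+n\int\chi(w)\dd m+\tfrac{31}4\,n\,\kappa(\T),
\]
where
\[
\chi(w)=\tfrac{23}4(w-4)_++\tfrac12\big(w\min(w,4)-1\big)-\log w .
\]
We have $\chi'(w)=(w+1)(1-1/w)$ for $0<w<4$, and $\chi'(w)=\frac{31}4-1/w$ for $w>4$. In both cases $\chi'(w)=c(w)(1-1/w)$ with $0<c(w)\le12$. Integrating from $w=1$, where $\chi$ vanishes, gives $\chi(w)\le12(w-1-\log w)$. Therefore $\Delta_n(\nu)\le12(E(g)+V_n(g)+nJ(g))$. Taking the infimum over $g$ completes the proof of {\bf Theorem~\ref{th:disc}}.

\section*{Appendix F\\Proof of Theorem~\ref{th:rearr}}

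If $g\in\cG$, then $g^*\in\cG$. Also $v^*=\log(1+s^*)$. We use three classical rearrangement inequalities \cite{Almgren,Lieb}:
\begin{itemize}
\item $\cE(g^*)\le\cE(g)$;
\item $\int\varphi(|(g^*)'|)\le\int\varphi(|g'|)$ for convex nondecreasing $\varphi$ with $\varphi(0)=0$;
\item $\int\varphi(v^*-g^*)\le\int\varphi(v-g)$ for convex $\varphi:\R\to[0,\infty)$ with $\varphi(0)=0$.
\end{itemize}
Thus none of the three costs increases when $(v,g)$ is replaced by $(v^*,g^*)$. The value $\Psi^*(T)$ for the rearranged source is therefore at most $\Psi(T)$. By {\bf Theorem~\ref{th:main}}, $\Delta I^*(T)\le6\Psi^*(T)\le6\Psi(T)\le36\Delta I(T)$.

For the example, take $T=1$ and $s=\epsilon s_0$, where $s_0$ is even, bounded and compactly supported. Let $\mathrm{sinc}(f)=\sin(\pi f)/(\pi f)$. The normalized eigenvalues $2\lambda_k/n_0$ have sum $\epsilon\int s_0\dd f$ and sum of squares $\epsilon^2N(s_0)$, where
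\[
N(s_0)=\iint\mathrm{sinc}^2(f_1-f_2)s_0(f_1)s_0(f_2)\dd f_1\dd f_2 .
\]
Expanding the logarithms as $\epsilon\to0$ gives
\[
\Delta I(1)=\frac{\epsilon^2}4\Big(\int s_0^2\dd f-N(s_0)\Big)+O(\epsilon^3).
\]
It therefore suffices to find $s_0$ with $N(s_0)>N(s_0^*)$.

Let $B=\{|f|\le1-\beta\}\cup\{\frac32\le|f|\le\frac32+\beta\}$, so that $|B|=2$. Since $\mathrm{sinc}(1)=0$ and $\mathrm{sinc}(\frac32)\ne0$, we can fix a small $\beta>0$ with
\[
\gamma:=\int_B\mathrm{sinc}^2(f)\dd f-\int_{-1}^1\mathrm{sinc}^2(f)\dd f>0 .
\]
Put $s_0=\mathbf 1_B+\frac a{2b}\mathbf 1_{[-b,b]}$, with $a>0$ and $0<b<1-\beta$. Then $s_0^*=\mathbf 1_{[-1,1]}+\frac a{2b}\mathbf 1_{[-b,b]}$, and
\[
\lim_{b\to0}\big(N(s_0)-N(s_0^*)\big)=2a\gamma+N(\mathbf 1_B)-N(\mathbf 1_{[-1,1]}).
\]
The limit is positive for large $a$. This completes the proof of {\bf Theorem~\ref{th:rearr}}.

\section*{Appendix G\\Proof of Theorem~\ref{th:cantor}}

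Constants may depend on $\mu$. Let $K$ be the support of $\mu$, and let $K_h$ be its $h$-neighborhood. For $h\le1$, regularity shows that a maximal $h$-separated subset of $K$ has $\lesssim h^{-d}$ points. Hence $|K_h|\lesssim h^{1-d}$. In particular $|K|=0$, so $v=0$, $\mu=\mu_{\rm s}$ and $\Csh=0$. For large $T$, put $\ell=\log T$ and $h=\ell/T$. By {\bf Theorem~\ref{th:main}}, it suffices to prove that $\Psi(T)\asymp\ell^2h^{-d}$.

{\it Step 1: Upper bound.} Take $g(f)=\ell\,(1-\operatorname{dist}(f,K)/h)_+$. Its slope is at most $T$, so $\cV_T(g)=0$. For every $u$,
\[
\int(g(f+u)-g(f))^2\dd f\le2|K_h|\,\ell^2\min(1,u^2/h^2).
\]
Dividing by $u^2$ and integrating gives $\cE(g)\lesssim\ell^2h^{-d}$. Since $\psi(-g)\le g$ and $e^{-g}=1/T$ on $K$, we also have $T\cJ(g)\le T\ell|K_h|+\mu(\R)\lesssim\ell^2h^{-d}$.

{\it Step 2: Lower bound.} Choose $g\in\cG$ with total cost at most $\Psi(T)+1$, and let $\bar\mu=\mu/\mu(\R)$. By Step 1, $\int e^{-g}\dd\bar\mu\le T^{-(1-d)/2}$ for large $T$. Jensen's inequality gives
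\begin{equation}\label{eq:large}
\int g\dd\bar\mu\ge\tfrac12(1-d)\,\ell .
\end{equation}
Let $M_rg(f)$ be the mean of $g$ over $[f-r,f+r]$. By Jensen's inequality again,
\[
\big(M_rg(f)-M_{r/2}g(f)\big)^2\le2\iint_{[f-r,f+r]^2}\frac{(g(x)-g(y))^2}{(x-y)^2}\dd x\dd y .
\]
Every interval of length $2r$ has $\bar\mu$-measure $\lesssim r^d$. By Fubini's theorem, the integral of the left side against $\bar\mu$ is $\lesssim r^d\cE(g)$. Taking square roots, summing over $r=2^{-j}h$ for $j\ge0$, and using the continuity of $g$, we obtain
\[
\int|g-M_hg|\dd\bar\mu\lesssim\big(h^d\cE(g)\big)^{1/2}.
\]
Next, $g\le1+\psi(-g)$, and Fubini's theorem gives
\[
\int M_hg\dd\bar\mu\lesssim1+h^{d-1}\cJ(g)=1+h^d\,T\cJ(g)/\ell .
\]
Put $y=h^d(\Psi(T)+1)/\ell^2$. The last two estimates and \eqref{eq:large} yield $1\lesssim1/\ell+\sqrt y+y$. Hence $y\gtrsim1$ for large $T$. Since $\ell^2h^{-d}\to\infty$, this gives $\Psi(T)\gtrsim\ell^2h^{-d}$ and completes the proof of {\bf Theorem~\ref{th:cantor}}.

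\end{document}
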